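\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[textwidth=6.5in,textheight=9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Reg}{\operatorname{Reg}}

\begin{document}

\title{A Stable Decision Boundary as a Hidden Control Group:\\
Generic Identification and Policy Learning in\\ Instrumented Difference-in-Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Policy learning with instrumented difference-in-differences (DiD) has relied on three
assumptions: effects are constant over time, no unmeasured factor modifies both compliance and
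the effect, and the instrument is unrelated to untreated trends. We replace the first two by the
requirement that, in every period, treatment contributes nothing to the contrast between
instrument groups on the boundary of the optimal policy. This unknown boundary then acts as a
control group, which lets us relax the third. Suppose there are $p\ge2$ continuous covariates,
the model is smooth, and the bias of the instrument consists of $r$ interactive fixed effects
plus arbitrary time-varying interactions among at most $p-2$ covariates. We prove that $r+2$
periods identify the boundary generically, that is, outside a null set of polynomial perturbations
of the effect sizes. No treatment data are used, and the optimal policy is determined up to which
side is treated. The numbers $r+2$ and $p-2$ are both sharp, while $r+1$ periods suffice for a
linear boundary. We then consider threshold policies of known direction, assuming that the
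time-varying interactions omit the thresholded covariate and that relevance and rank conditions
hold. Near almost every such model, an eigenvalue-based estimator has regret of order
$n^{-2s/(2s+p)}$ under H\"older smoothness $s>1$. This rate cannot be improved even if the bias
is known.
\end{abstract}

\section{Introduction}

Individualized treatment is worthwhile when an intervention helps some people and harms others,
a situation known as qualitative interaction \citep{gail}. Policy learning aims to find the
boundary between these two groups \citep{kitagawa,athey}. In observational studies the main
obstacle is unmeasured confounding. A valid instrumental variable (IV) overcomes it under
restrictions on effect heterogeneity \citep{cuia}, which can be weakened to restrictions on signs
\citep{han,cuib}. Without such restrictions a valid IV still supports decisions based on bounds
\citep{pu} and local policy improvements \citep{lin}.

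Instrumented DiD \citep{ye} accepts an invalid IV, provided that its association with the
untreated outcome is the same in both periods. \citet{zhao} developed policy learning for this
design. Besides the restriction on trends, they assume that the conditional average treatment
effect (CATE) is constant over time and that there is no unmeasured common effect modifier. The
recent extension of \citet{kundu} keeps assumptions of all three kinds. Related work on complier
effects also maintains parallel trends \citep{dcdh,miyaji,raaschou}. These assumptions matter for
decisions. If effects change in size over time, the Wald ratio can have the wrong sign although
the optimal policy never changes. A shock that hits one instrument group in one period moves the
estimated boundary at every sample size.

A standard remedy for bias is a subpopulation known to be unaffected by treatment. This is the
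logic of triple differences \citep{olden}, of subgroups with no first stage \citep{kippersluis},
and of negative control populations \citep{piccininni}. \citet{dhs} obtain a control group from a
point at which the treatment distributions of two periods cross. Methods for interactive fixed
effects \citep{bai} learn the time factors from untreated units \citep{callaway}. In all these
cases the control group is specified in advance or read from the treatment data.

In this article, we show that a qualitative interaction can supply its own control group. Between
those who gain and those who lose lies a surface of individuals for whom treatment makes no
difference. If this surface stays in place over time, the outcome contrasts along it consist of
bias alone. The difficulty is that the surface is the very thing we want to learn, and the bias
is unknown and infinite-dimensional. Moving a candidate surface can reconcile one more period
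with the bias model, but generically it cannot reconcile two. This overdetermination locates the
surface. The idea of finding unknown valid controls through their agreement is related to the
plurality rule for invalid instruments \citep{guo}; here the controls form an unknown set of
probability zero.

We make four contributions. First, we give the sharp set of optimal policies compatible with a
stable boundary and a structured bias. Second, for smooth models we establish an exact order
condition for generic identification of the boundary. With a time-invariant direct effect, as in
\citet{zhao}, three periods suffice for a general boundary and two for a linear one, even after
adding time-varying violations of parallel trends that involve at most $p-2$ covariates at a time.
Neither treatment values nor the first stage are needed, whereas Theorem~3 of \citet{zhao} needs
the latter. Third, we give conditions, including a baseline period in which the instrument is
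inactive, under which the effect sizes and the side to treat are generically identified as well.
Fourth, for threshold policies and a smaller bias class, we construct an estimator whose regret
is locally minimax in rate at generic models satisfying relevance and rank conditions. These
results require continuous covariates, smoothness and genericity, which the identification
results of \citet{zhao} do not.

Section~\ref{sec:frame} sets up the problem and Section~\ref{sec:id} treats identification.
The estimator is defined in Section~\ref{sec:est} and analyzed in Section~\ref{sec:asym}.
Section~\ref{sec:disc} discusses limitations. Proofs are in the Supplementary Material.

\section{Statistical framework}\label{sec:frame}

We observe $n$ independent copies of $O=(X,A,Y,T,Z)$. The covariate $X$ has a positive density on
$[0,1]^p$, where $p\ge2$. The treatment $A$ and the instrument $Z$ are binary, and
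$T\in\{0,\dots,J-1\}$ is the period. Let $A_t$ be the treatment in period $t$, and let $Y_t(a)$
be the integrable potential outcome with the instrument left at its actual value.

\begin{assumption}[Consistency, positivity and random sampling]\label{a:design}
$A=A_T$ and $Y=Y_T(A)$; $\Pr(T=t,Z=z\mid X)$ is bounded away from zero; and
$T\perp\{A_t,Y_t(0),Y_t(1)\}_{t}\mid X,Z$.
\end{assumption}

Our target is the CATE in the last period, $\tau(x)=E[Y_{J-1}(1)-Y_{J-1}(0)\mid X=x]$. The optimal
policy is $d_{\rm opt}=I\{\tau>0\}$, and a policy $d$ has regret
$\Reg(d)=E[\tau(X)\{d_{\rm opt}(X)-d(X)\}]$. For a function $f$ write
$\cZ(f)=\{x\in(0,1)^p:f(x)=0\}$. The \emph{decision boundary} is $B=\cZ(\tau)$. When convenient we
write $x=(v,w)$, where $w$ is the last covariate and $v\in[0,1]^q$ with $q=p-1$.

For $C\in\{A,Y\}$ let $\mu_C(t,z,x)=E[C\mid T=t,Z=z,X=x]$. The observed contrasts are
\[
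\Delta_t(x)=\mu_Y(t,1,x)-\mu_Y(t,0,x),\qquad \delta_t(x)=\mu_A(t,1,x)-\mu_A(t,0,x).
\]
Define the \emph{bias} and the \emph{treatment contribution} by
\begin{align*}
b_t(x)&=\sum_{z=0,1}(2z-1)E[Y_t(0)\mid Z=z,X=x],\\
\iota_t(x)&=\sum_{z=0,1}(2z-1)E[A_t\{Y_t(1)-Y_t(0)\}\mid Z=z,X=x].
\end{align*}
We stack the periods into vectors in $\R^J$. Since $Y_t(A_t)=Y_t(0)+A_t\{Y_t(1)-Y_t(0)\}$,
Assumption~\ref{a:design} gives
\begin{equation}\label{eq:decomp}
\Delta(x)=b(x)+\iota(x).
\end{equation}

\section{Instrumented difference-in-differences with a stable boundary}\label{sec:id}

Throughout, \emph{smooth} means infinitely differentiable on the closed cube. A smooth real
function $f$ is \emph{regular} if $\nabla f\ne0$ on $\cZ(f)$.

\begin{assumption}[Stable boundary]\label{a:stable}
$\iota(x)=0$ for all $x\in B$.
\end{assumption}

\begin{assumption}[Structured bias]\label{a:bias}
For a given $r\le J$,
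\begin{equation}\label{eq:bias}
b(x)=F\beta(x)+a(x),\qquad a(x)=\sum_{S\subset\{1,\dots,p\},\ |S|=p-2}a_S(x_S),
\end{equation}
where $\beta$ and the $a_S$ are unknown functions with values in $\R^r$ and $\R^J$. The
$J\times r$ matrix $F$ is either unknown, or known and of rank $r$.
\end{assumption}

\begin{assumption}[Smoothness]\label{a:smooth}
The functions $\iota$, $\beta$ and $a_S$ are smooth, and $\tau$ is regular.
\end{assumption}

The assumptions of \citet{zhao}, imposed across all periods, give $\iota_t=\delta_t\tau$ and a bias
that does not depend on $t$. They therefore imply Assumptions~\ref{a:stable} and~\ref{a:bias},
with $F=\mathbf 1=(1,\dots,1)^\top$ and $a=0$. Assumption~\ref{a:stable} also holds when time, the
instrument and an unmeasured $U$ rescale the effect without reversing it. For example, suppose
that for $j=0,1$,
\[
E[Y_t(j)\mid X,U,Z,A_t]=\operatorname{expit}\{m_t(X,U,Z)+j\,\theta(X)\lambda_t(X,U,Z)\},
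\qquad\lambda_t>0.
\]
Then $\tau$ has the sign of $\theta$, and $\iota$ vanishes where $\theta$ does. In general this
model has time-varying effects and an unmeasured common effect modifier.

Assumption~\ref{a:bias} allows parallel trends to fail in two ways. An unknown $F$ lets the direct
effect of the instrument grow or fade. The term $a$ allows shocks to one instrument group that are
unrestricted over time. For $p=2$ the shocks are constants. For $p=3$ they may have a nonparametric
main effect in every covariate, for $p=4$ also all pairwise interactions, and so on.

\begin{example}\label{ex}
Let $p=2$, $J=3$, $\tau(v,w)=w-1/2$, $\delta=(0,\,1/2,\,(1+v)/2)^\top$ and $\iota=\tau\delta$.
Let $b_t=\beta(x)+\alpha_t$ with $\alpha_0=0$. The Wald ratio for the first two periods is
$\tau+2\alpha_1$, so its boundary can be arbitrarily wrong. However,
\[
(\Delta_1-\Delta_0,\ \Delta_2-\Delta_0)=(\alpha_1,\alpha_2)+\tfrac12\tau\cdot(1,\,1+v)
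\]
is constant on $B$ and injective off $B$. Thus $B$ is the only curve along which both
differences-in-differences are constant.
\end{example}

Call a regular $f$ \emph{admissible} if $\Delta$ agrees on $\cZ(f)$ with some function of the form
\eqref{eq:bias} with smooth components. Admissibility depends only on the law of $(X,Y,T,Z)$.

\begin{theorem}\label{thm:sharp}
Under Assumptions~\ref{a:design}--\ref{a:smooth}, $\tau$ is admissible. Conversely, suppose each
$|\delta_t|$ is bounded away from zero. Then every admissible $f$ is the CATE of a model that
satisfies these assumptions and has the same law of $O$. Hence the identified set of optimal
policies is $\{I\{f>0\}:f\text{ admissible}\}$.
\end{theorem}

We call a model \emph{faithful} if $\cZ(f)\subset B$ for every admissible $f$. To describe how
common this is, let $\mathcal P_m$ be the space of $\R^J$-valued polynomials of degree at most $m$.
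Fix $\tau$ and $b$, and for $P\in\mathcal P_m$ put
\begin{equation}\label{eq:perturb}
\iota^P=\iota+\tau P,\qquad\Delta^P=b+\iota^P .
\end{equation}
This changes the sizes of the treatment contributions and preserves
Assumptions~\ref{a:stable}--\ref{a:smooth}. When $\iota=\tau\delta$, a small $P$ can be read as a
small change in the first stage. ``For almost every $P$'' refers to Lebesgue measure on
$\mathcal P_m$, for any $m$ exceeding a constant that depends only on $(p,J,r)$. This notion of
genericity follows \citet{hunt}, and its role is that of faithfulness in graphical models
\citep{meek}.

\begin{theorem}\label{thm:order}
Suppose Assumptions~\ref{a:design}--\ref{a:smooth} hold, and consider the models
\eqref{eq:perturb}.
\begin{enumerate}
\item[\rm(i)] If $J\ge r+2$, the model is faithful for almost every $P$. In a faithful model,
\[
B=\bigcup_{f\text{ admissible}}\cZ(f),
\]
and any regular $f$ with $\cZ(f)=B$ has the sign of $\tau$ throughout $(0,1)^p$, or the sign of
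$-\tau$ throughout.
\item[\rm(ii)] If $J\ge r+1$, then for almost every $P$, each admissible affine $f$ has
$\cZ(f)\subset B$. In particular, a linear boundary is the only admissible hyperplane.
\item[\rm(iii)] If $J\le r+1$, then for almost every $P$, almost every $x$ lies in $\cZ(f)$ for some
admissible $f$.
\item[\rm(iv)] If $p-2$ is replaced by $p-1$ in \eqref{eq:bias}, then for any $J$ and $P$ the
function $w-\gamma(v)$ is admissible for every smooth $\gamma$ with values in $(0,1)$.
\end{enumerate}
\end{theorem}

By part (i), faithful models with the same observed law have the same boundary. They agree on
whether individualization is worthwhile, and their optimal policies are equal or opposite. Knowing
one covariate value at which treatment helps, for instance from a trial with narrow eligibility,
then determines the policy for the whole population. Parts (iii) and (iv) show that neither the
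number of periods nor the order of the interactions can be improved.

\begin{remark}
If $f$ is admissible, so is $-f$. A function without zeros is also always admissible. In the setting
of Theorem~\ref{thm:sharp}, the data can therefore be explained by a model with no boundary, but
that model is unfaithful when $B\neq\emptyset$. Suppose the true model is faithful, $B$ is
connected, and the effect is known to take both signs. A nonempty admissible zero set is open and
closed in $B$, so it equals $B$. In this case only two policies remain, even if unfaithful
explanations are allowed.
\end{remark}

A clean baseline period removes the need for outside information on the side to treat.

\begin{theorem}\label{thm:effects}
Suppose Assumptions~\ref{a:design}--\ref{a:smooth} hold with $J\ge3$ and $F=\mathbf 1$ known.
Suppose also that $\iota_0=0$, that $a$ does not depend on $w$, and that for each $v\in(0,1)^q$
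some $(v,\gamma(v))$ lies in $B$. Then the model \eqref{eq:perturb} is faithful for almost every
$P$ in the subspace $\{P_0=0\}$. In any faithful model of this kind, $\iota_t$ is identified by
\begin{equation}\label{eq:triple}
\iota_t(v,w)=(\Delta_t-\Delta_0)(v,w)-(\Delta_t-\Delta_0)(v,\gamma(v)).
\end{equation}
If, for a given $t$, $\iota_t$ has the sign of $\tau$, then $d_{\rm opt}=I\{\iota_t>0\}$ is identified.
\end{theorem}

Formula~\eqref{eq:triple} is a triple difference whose unaffected group is learned from outcomes.
In a sharp DiD design, where $A_0=0$ and $A_t=Z$ afterwards, it gives the conditional average effect
on the treated despite group-specific time shocks.

\section{An estimator for threshold policies}\label{sec:est}

We now consider policies $d_\gamma(v,w)=I\{w>\gamma(v)\}$, which treat when a marker exceeds an
individualized threshold. These are the boundary fragments of \citet{korostelev}. Their form fixes
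the side to treat. Let $\Gamma$ be the set of $\Lambda$-Lipschitz functions from $[0,1]^q$ to
$[0,1]$. Norms $\|\cdot\|$ of functions of $v$ are in $L_2([0,1]^q)$.

Let $E_j$ denote integration over $v_j\in[0,1]$, and let $\Pi=\prod_{j=1}^q(\mathrm{Id}-E_j)$. This
orthogonal projection extracts the highest-order interaction and annihilates every function that
omits a coordinate of $v$. For $D:[0,1]^p\to\R^J$, put $D_\gamma(v)=D(v,\gamma(v))$ and
\[
G(\gamma;D)=\int(\Pi D_\gamma)(\Pi D_\gamma)^\top dv,\qquad
\ell(\gamma;D)=\min_{R\in\mathcal R}\|R\,\Pi D_\gamma\|^2 .
\]
If $F$ is unknown, $\mathcal R$ consists of all $(J-r)\times J$ matrices with orthonormal rows, and
$\ell$ is the sum of the $J-r$ smallest eigenvalues of $G$. If $F$ is known, $\mathcal R$ consists of
one such matrix with $RF=0$.

When the terms $a_S$ omit $w$, the projection removes them along every threshold. Along the true
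threshold $\iota$ vanishes as well, so $G$ has rank at most $r$ and $\ell=0$. Given a continuously
differentiable regression estimate $\hat\Delta$, we therefore take
\begin{equation}\label{eq:est}
\hat\gamma\in\arg\min_{\gamma\in\Gamma}\ell(\gamma;\hat\Delta),\qquad \hat d=d_{\hat\gamma}.
\end{equation}
A measurable minimizer exists because $\Gamma$ is compact in the uniform norm. In
Example~\ref{ex}, the estimator finds the curve along which the two differences-in-differences vary
least.

\section{Asymptotic analysis of policy learning}\label{sec:asym}

Generic identification alone would leave open that recovering the boundary is severely ill-posed.
We show that it is well-posed under the following conditions.

\begin{condition}\label{c:thr}
{\rm(i)} For some $\gamma^*\in\Gamma$, $\tau$ has the sign of $w-\gamma^*(v)$ and
$|\tau(v,w)|\le L|w-\gamma^*(v)|$. {\rm(ii)} The terms $a_S$ do not depend on $w$. {\rm(iii)} The
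density of $X$ lies in $[1/L,L]$.
\end{condition}

\begin{condition}\label{c:ref}
{\rm(i)} $\gamma^*$ takes values in $(0,1)$ and has Lipschitz constant less than $\Lambda$, and
$\partial_w\tau>0$ on its graph. {\rm(ii)} If $F$ is unknown, $G(\gamma^*;\Delta)$ has rank $r$.
\end{condition}

Neither condition is affected by the perturbation \eqref{eq:perturb}. We call $P$ \emph{relevant} if
$\partial_w\iota^P(v,\gamma^*(v))$ lies outside the column space of $F$ for all $v\in[0,1]^q$. The
relevant $P$ form an open set. When $\iota=\tau\delta$ and $F=\mathbf 1$, relevance of $P=0$ says
that $\delta_t(x)$ varies with $t$ at each point of the graph. This is the usual trend relevance,
required only on the boundary.

\begin{theorem}\label{thm:stab}
Suppose Assumptions~\ref{a:design}--\ref{a:smooth} and Conditions~\ref{c:thr}--\ref{c:ref} hold, and
$J\ge r+2$. For almost every relevant $P$ there are $\eta,C>0$ such that
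\begin{equation}\label{eq:stab}
\|\gamma_1-\gamma_2\|^2\le C\{\ell(\gamma_1;D)+\ell(\gamma_2;D)\}
\end{equation}
for all $\gamma_1,\gamma_2\in\Gamma$ and all $D$ with $\|D-\Delta^P\|_{C^1}\le\eta$.
\end{theorem}

Fix such a $P$ and write $\Delta^\circ=\Delta^P$. Let $\mathcal M(s,L)$ be the class of models that
satisfy Assumptions~\ref{a:design}--\ref{a:bias} and Condition~\ref{c:thr}, each with its own
threshold and bias, and that meet the following bounds. The contrast satisfies
$\|\Delta-\Delta^\circ\|_{C^1}\le\eta/2$; $\Pr(T=t,Z=z\mid X)\ge1/L$; each $\mu_Y(t,z,\cdot)$ has
$s$-H\"older norm at most $L$; and $Y-\mu_Y(T,Z,X)$ has sub-Gaussian norm at most $L$ given
$(T,Z,X)$.

\begin{theorem}\label{thm:rate}
Let $\Delta^\circ$, $\eta$ and $C$ be as in Theorem~\ref{thm:stab}.
\begin{enumerate}
\item[\rm(i)] In any model satisfying Assumptions~\ref{a:design} and~\ref{a:bias} and
Condition~\ref{c:thr}, with threshold $\gamma^*$, on the event
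$\|\hat\Delta-\Delta^\circ\|_{C^1}\le\eta$,
\[
\Reg(\hat d)\le2CL^2\big\{\|(\hat\Delta-\Delta)_{\gamma^*}\|^2+\|\iota_{\gamma^*}\|^2\big\}.
\]
\item[\rm(ii)] For $s>1$, a local polynomial estimate $\hat\Delta$ gives
$\sup_{\mathcal M(s,L)}E\Reg(\hat d)=O(n^{-2s/(2s+p)})$.
\item[\rm(iii)] For $s>1$ and sufficiently large $L$, there is $c>0$ such that, for all large $n$,
every learner $\tilde d$ has $\sup_{\mathcal M(s,L)}E\Reg(\tilde d)\ge c\,n^{-2s/(2s+p)}$. This
holds even if the learner uses the treatments and is told the bias $b$.
\end{enumerate}
\end{theorem}

By parts (ii) and (iii), not knowing the bias costs at most a constant factor in minimax regret.
Part (i) does not use Assumption~\ref{a:stable}. It shows that, within this neighborhood, a violation
of boundary stability of size $\epsilon$ adds $O(\epsilon^2)$ to the regret bound.

\section{Discussion}\label{sec:disc}

Instrumented DiD has so far found the optimal policy by first identifying the treatment effect. Our
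results reverse that order. A stable boundary can be identified first, and under the conditions of
Theorem~\ref{thm:effects} it then identifies the effects. The arguments use only the contrasts
$\Delta_t$, so the generic identification results also apply to panel data.

The exceptional set contains simple models. If $\iota$ equals $\tau$ times a constant vector, every
regular level set of $\tau$ is admissible. Identification thus requires the time profile of the
treatment contribution to differ across individuals, and we do not control $\eta$ and $C$ near the
exceptional set. When there is no boundary, the method does not tell whether to treat everyone or no
one. The criterion in \eqref{eq:est} is nonconvex, and we have not studied its computation or
numerical performance. Rates for general boundaries under the full bias class \eqref{eq:bias}, and
confidence sets that remain valid near unfaithful models, are left open.

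\begin{thebibliography}{99}\small
\bibitem[Athey and Wager(2021)]{athey} Athey, S. and Wager, S. (2021). Policy learning with
observational data. \emph{Econometrica} 89.
\bibitem[Bai(2009)]{bai} Bai, J. (2009). Panel data models with interactive fixed effects.
\emph{Econometrica} 77.
\bibitem[Callaway and Karami(2023)]{callaway} Callaway, B. and Karami, S. (2023). Treatment effects in
interactive fixed effects models with a small number of time periods. \emph{J. Econometrics} 233.
\bibitem[Cui and Tchetgen Tchetgen(2021a)]{cuia} Cui, Y. and Tchetgen Tchetgen, E. (2021a). A
semiparametric instrumental variable approach to optimal treatment regimes under endogeneity.
\emph{J. Amer. Statist. Assoc.} 116.
\bibitem[Cui and Tchetgen Tchetgen(2021b)]{cuib} Cui, Y. and Tchetgen Tchetgen, E. (2021b). On a
necessary and sufficient identification condition of optimal treatment regimes with an instrumental
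variable. \emph{Statist. Probab. Lett.} 178.
\bibitem[de Chaisemartin and D'Haultf{\oe}uille(2018)]{dcdh} de Chaisemartin, C. and
D'Haultf{\oe}uille, X. (2018). Fuzzy differences-in-differences. \emph{Rev. Econ. Stud.} 85.
\bibitem[D'Haultf{\oe}uille et al.(2023)]{dhs} D'Haultf{\oe}uille, X., Hoderlein, S. and Sasaki, Y.
(2023). Nonparametric difference-in-differences in repeated cross-sections with continuous treatments.
\emph{J. Econometrics} 234.
\bibitem[Gail and Simon(1985)]{gail} Gail, M. and Simon, R. (1985). Testing for qualitative
interactions between treatment effects and patient subsets. \emph{Biometrics} 41.
\bibitem[Golubitsky and Guillemin(1973)]{gg} Golubitsky, M. and Guillemin, V. (1973).
\emph{Stable Mappings and Their Singularities}. Springer.
\bibitem[Guo et al.(2018)]{guo} Guo, Z., Kang, H., Cai, T. T. and Small, D. S. (2018). Confidence
intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting.
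\emph{J. R. Stat. Soc. B} 80.
\bibitem[Han(2021)]{han} Han, S. (2021). Comment: Individualized treatment rules under endogeneity.
\emph{J. Amer. Statist. Assoc.} 116.
\bibitem[Hunt et al.(1992)]{hunt} Hunt, B. R., Sauer, T. and Yorke, J. A. (1992). Prevalence: a
translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bull. Amer. Math. Soc.} 27.
\bibitem[Kitagawa and Tetenov(2018)]{kitagawa} Kitagawa, T. and Tetenov, A. (2018). Who should be
treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica} 86.
\bibitem[Korostelev and Tsybakov(1993)]{korostelev} Korostelev, A. P. and Tsybakov, A. B. (1993).
\emph{Minimax Theory of Image Reconstruction}. Springer.
\bibitem[Kundu et al.(2026)]{kundu} Kundu, R., Flory, J., Hennessy, S. and Ertefaie, A. (2026). Optimal
treatment policy estimation for recurrent events with a competing terminal event: an instrumented
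difference-in-differences approach. arXiv:2606.04134.
\bibitem[Lin and Syrgkanis(2026)]{lin} Lin, S. and Syrgkanis, V. (2026). Policy improvement with
terrible but valid instruments. arXiv:2611.38506.
\bibitem[Meek(1995)]{meek} Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks.
\emph{Proc. Uncertainty in Artificial Intelligence}.
\bibitem[Miyaji(2024)]{miyaji} Miyaji, S. (2024). Instrumented difference-in-differences with
heterogeneous treatment effects. arXiv:2405.12083.
\bibitem[Olden and M{\o}en(2022)]{olden} Olden, A. and M{\o}en, J. (2022). The triple difference
estimator. \emph{Econom. J.} 25.
\bibitem[Piccininni and Stensrud(2024)]{piccininni} Piccininni, M. and Stensrud, M. J. (2024). Using
negative control populations to assess unmeasured confounding and direct effects.
\emph{Epidemiology} 35.
\bibitem[Pu and Zhang(2021)]{pu} Pu, H. and Zhang, B. (2021). Estimating optimal treatment rules with
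an instrumental variable: a partial identification learning approach. \emph{J. R. Stat. Soc. B} 83.
\bibitem[Raaschou-Pedersen(2026)]{raaschou} Raaschou-Pedersen, J. S. (2026). Doubly robust instrumented
difference-in-differences. arXiv:2605.03699.
\bibitem[Stone(1982)]{stone} Stone, C. J. (1982). Optimal global rates of convergence for nonparametric
regression. \emph{Ann. Statist.} 10.
\bibitem[Tsybakov(2009)]{tsybakov} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric
Estimation}. Springer.
\bibitem[van Kippersluis and Rietveld(2018)]{kippersluis} van Kippersluis, H. and Rietveld, C. A.
(2018). Beyond plausibly exogenous. \emph{Econom. J.} 21.
\bibitem[Ye et al.(2023)]{ye} Ye, T., Ertefaie, A., Flory, J., Hennessy, S. and Small, D. S. (2023).
Instrumented difference-in-differences. \emph{Biometrics} 79.
\bibitem[Zhao and Cui(2023)]{zhao} Zhao, P. and Cui, Y. (2023). A semiparametric instrumented
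difference-in-differences approach to policy learning. arXiv:2310.09545.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

By \eqref{eq:decomp} and Assumption~\ref{a:stable}, $\Delta=b$ on $B$. Thus $\tau$ is admissible.

Conversely, let $f$ be admissible, let $b'$ be the corresponding bias, and set $\iota'=\Delta-b'$.
Draw $(X,Z,T)$ from its observed law. Given $(X,Z)$, and independently of $T$ and across $t$, draw
$(A_t,\tilde Y_t)$ from the observed law of $(A,Y)$ given $(T=t,Z,X)$. Define
\[
e_t=A_t\frac{\iota'_t(X)}{\delta_t(X)}+(1-A_t)c_t(X),\qquad
Y_t(j)=\tilde Y_t+(j-A_t)e_t,\quad j=0,1,
\]
where $c_t$ is chosen so that $E[e_t\mid X]=f(X)$. A bounded choice exists, because positivity and the
bound on $|\delta_t|$ keep $\Pr(A_t=0\mid X)$ away from zero.

This model satisfies Assumption~\ref{a:design} and reproduces the law of $O$. Its CATE is $f$. Its
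treatment contribution is $\delta_t\iota'_t/\delta_t=\iota'_t$, so its bias is $b'$ by
\eqref{eq:decomp}. Finally, $\iota'$ is smooth and vanishes on $\cZ(f)$. \qed

\section{Proof of Theorems~\ref{thm:order} and~\ref{thm:effects}}

All our genericity claims rest on the following dimension count.

\begin{lemma}\label{lem:null}
For $\xi\in\Xi\subset\R^d$, let $K(\xi)P=y(\xi)$ be a system of $M$ linearly independent equations in
$P\in\R^\nu$, with $K$ and $y$ locally Lipschitz. If $d<M$, the set of $P$ that solve the system for some
$\xi$ is Lebesgue null.
\end{lemma}

\begin{proof}
Cover $\Xi$ by the finitely many sets on which a given $M\times M$ minor of $K$ is nonzero. On each, a
solution is a locally Lipschitz function of $\xi$ and of the remaining $\nu-M$ coordinates of $P$. A
locally Lipschitz image of a subset of $\R^{d+\nu-M}$ is null in $\R^\nu$.
\end{proof}

{\bf Part (i).} We count Taylor coefficients, in the manner of Thom's jet transversality theorem
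\citep{gg}. Let $N_j=\binom{m+j}{j}$, so that $\dim\mathcal P_m=JN_p$.

Suppose $f$ is admissible for $\Delta^P$ and has a zero $x\in(0,1)^p\setminus B$. In coordinates $u$
centered at $x$, the set $\cZ(f)$ is locally a smooth graph $u_i=\gamma(u_{-i})$ for some $i$, with
$\gamma(0)=0$. On it $\Delta^P=F'\beta'+\sum_Sa'_S$. Let $\tilde\beta(u_{-i})$ be the restriction of
$\beta'$ to the graph. A smooth function that vanishes on the graph is $u_i-\gamma(u_{-i})$ times a smooth
function, by the fundamental theorem of calculus in $u_i$. Hence, near $u=0$,
\begin{equation}\label{eq:jet}
(\tau P)(x+u)=-\Delta(x+u)+F'\tilde\beta(u_{-i})+\sum_Sa'_S(x_S+u_S)
+\{u_i-\gamma(u_{-i})\}\kappa(u)
\end{equation}
for a smooth $\R^J$-valued $\kappa$. Here $\Delta$ is the unperturbed contrast.

Equate the Taylor coefficients in \eqref{eq:jet} up to degree $m$. This gives $JN_p$ linear equations in
$P$, which are independent because $\tau(x)\ne0$. They depend smoothly on the following parameters.
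\begin{center}
\begin{tabular}{ll}
$x$ and $F'$ & $p+Jr$\\
coefficients of the $a'_S$ up to degree $m$ & $J\binom p2N_{p-2}$\\
coefficients of $\tilde\beta$ up to degree $m$ & $rN_{p-1}$\\
coefficients of $\gamma$ up to degree $m$ & at most $N_{p-1}$\\
coefficients of $\kappa$ up to degree $m-1$ & $J(N_p-N_{p-1})$
\end{tabular}
\end{center}
Degree $m-1$ suffices for $\kappa$ because its multiplier vanishes at $0$. The total is less than $JN_p$
as soon as
\begin{equation}\label{eq:count}
(J-r-1)N_{p-1}>p+Jr+J\tbinom p2N_{p-2}.
\end{equation}
When $J\ge r+2$ this holds for all large $m$, since $N_{p-1}/N_{p-2}=(m+p-1)/(p-1)$. Applying
Lemma~\ref{lem:null} for each $i$ shows that the unfaithful $P$ form a null set.

In a faithful model, the formula for $B$ holds because $\tau$ is admissible. Let $f$ be regular with
$\cZ(f)=B$. Near a point of $B$, both $f$ and $\tau$ equal $u_i-\gamma(u_{-i})$ times a smooth
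nonvanishing function. Thus $f/\tau$ extends to a continuous function without zeros on the connected set
$(0,1)^p$, and so has constant sign.

{\bf Part (ii).} If $f$ is affine, $\gamma$ is linear and has $p-1$ coefficients. The requirement
\eqref{eq:count} can then be replaced by $(J-r)N_{p-1}>2p+Jr+J\binom p2N_{p-2}$, which holds for large $m$
when $J\ge r+1$.

{\bf Part (iii).} If $J=r$, an invertible $F$ is allowed, so every regular function is admissible. Let
$J=r+1$. Take an allowed matrix $F'$ of rank $r$ and a unit vector $e$ with $e^\top F'=0$, and put
$g=e^\top\Delta^P$. For each regular value $c$ of $g$ on $(0,1)^p$, the function $g-c$ is admissible,
with bias $(\mathrm{Id}-ee^\top)\Delta^P+ce$.

The set $B$ is null, and for $x\notin B$ the vector $\nabla g(x)$ is a nonconstant affine function of $P$.
By Fubini's theorem, for almost every $P$ we have $\nabla g\ne0$ almost everywhere. The critical values of
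$g$ are null by Sard's theorem, and their preimage in $\{\nabla g\neq0\}$ is null because $g$ is a local
coordinate there. Thus $g(x)$ is a regular value for almost every $x$.

{\bf Part (iv).} Take $\beta=0$ and $a(v)=\Delta^P(v,\gamma(v))$. \qed

\medskip
{\bf Proof of Theorem~\ref{thm:effects}.} With $F=\mathbf 1$ known, adding the same scalar polynomial to
every component of $P$ does not affect admissibility, because the change is absorbed by $\beta$. The null
set of unfaithful $P$ is therefore the direct sum of its section at $P_0=0$ and a complementary linear
subspace. Hence that section is null in $\{P_0=0\}$.

In a faithful model $B$ is identified. Moreover,
$(\Delta_t-\Delta_0)(v,w)=a_t(v)-a_0(v)+\iota_t(v,w)$, where $a_t$ is the $t$th component of $a$.
Subtracting the same identity at $(v,\gamma(v))\in B$ gives \eqref{eq:triple}. \qed

\section{Proof of Theorem~\ref{thm:stab}}

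We reduce the problem to finite grids and then average over grids. For $v^0,v^1\in[0,1]^q$, define the
\emph{box difference}
\[
\Box u(v^0,v^1)=\sum_{e\in\{0,1\}^q}(-1)^{e_1+\dots+e_q}\,u(v_1^{e_1},\dots,v_q^{e_q}).
\]
Applying $\iint|u(t)-u(t')|^2\,dt\,dt'=2\|u-\int u\|^2$ in each coordinate gives
\begin{equation}\label{eq:box}
\iint|\Box u|^2\,dv^0dv^1=2^q\|\Pi u\|^2 .
\end{equation}

A \emph{grid} is a product of $q$ lists, each of $N$ distinct points of $[0,1]$. We index its $M=N^q$
points by $\{1,\dots,N\}^q$ and measure sets of grids by Lebesgue measure on their $qN$ coordinates. Let
$\cA$ be the space of real arrays on this index set whose box differences all vanish. Let $\cA_S$ be the
subspace of arrays supported in a set $S$ of indices.

\begin{lemma}\label{lem:grid}
For every $S$, $\dim\cA_S\le q|S|/N$.
\end{lemma}

\begin{proof}
For an index $c$, let $K_c$ be the set of indices that share at least one coordinate with $c$. If
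$u\in\cA$ and $i\notin K_c$, the box with opposite corners $i$ and $c$ expresses $u_i$ through values on
$K_c$. Hence $\dim\cA_S\le|S\cap K_c|$. For a uniformly random $c$, the expectation of the right side is at
most $q|S|/N$.
\end{proof}

Put $k=J-r\ge2$ and $N=4(q^2+J)+1$, and let $m\ge M-1$. Polynomials in $\mathcal P_m$ then take arbitrary
values at any $M$ distinct points. Since $k-1\ge k/2$ and $q/N\le1/4$, Lemma~\ref{lem:grid} gives
\begin{equation}\label{eq:slack}
k|S|-|S|-k\dim\cA_S\ge k|S|/4 .
\end{equation}

We have $\Pi\Delta_{\gamma^*}=F\,\Pi\beta_{\gamma^*}$, so $F$ has rank $r$ whether it is known or not. Let
$R_*\in\mathcal R$ satisfy $R_*F=0$, and let the rows of $Q_*$ be an orthonormal basis of the column space
of $F$. Define
\begin{align*}
h^P(v)&=R_*\partial_w\Delta^P(v,\gamma^*(v))
       =R_*\{\partial_w\iota+(\partial_w\tau)P\}(v,\gamma^*(v)),\\
\psi&=Q_*\Pi\Delta_{\gamma^*}.
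\end{align*}
The function $\psi$ does not depend on $P$, and relevance means that $h^P$ has no zeros. The threshold
$\gamma^*$ is smooth by the implicit function theorem. Below, $H$ is a $k\times r$ matrix, taken to be zero
when $F$ is known.

\medskip
{\bf PART 1.} We show that for almost every $P$, $\ell(\gamma;\Delta^P)>0$ for all
$\gamma\in\Gamma\setminus\{\gamma^*\}$.

Suppose $R\Pi\Delta^P_\gamma=0$ and $\gamma\ne\gamma^*$. By \eqref{eq:box} and continuity, all box
differences of $R\Delta^P_\gamma$ vanish. The relatively open set $\{\gamma\ne\gamma^*\}$ contains a grid
$(v_i)$ with rational coordinates. Put $w_i=\gamma(v_i)$ and $x_i=(v_i,w_i)$. Then $\tau(x_i)\ne0$, and for
some $u\in\cA^k$,
\[
\tau(x_i)RP(x_i)=u_i-R\Delta(x_i)\quad\text{for all }i .
\]
These are $kM$ independent linear equations in $P$. For a fixed grid their parameters are $(w_i)$, $u$ and
$R$, of total dimension at most $M+k\dim\cA+kJ$. This is less than $kM$ by \eqref{eq:slack}, since $M>4J$.
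Apply Lemma~\ref{lem:null} and take the union over the countably many rational grids.

\medskip
{\bf PART 2.} We show that for almost every relevant $P$ there is $C_1$ such that
\begin{equation}\label{eq:coer1}
\|\phi\|\le C_1\|\Pi(\phi h^P)\|\quad\text{for all real }\phi\in L_2 .
\end{equation}

Consider grids whose $j$th list consists of the $j$th coordinate of a point $v\in[0,1]^q$ and $N-1$
rational numbers. Every $v$ belongs to such a grid. Call the grid \emph{singular} if some nonzero array
$(\phi_i)$ satisfies $u=(\phi_ih^P(v_i))_i\in\cA^k$. Let $S$ be the support of that array. Relevance gives
$u\ne0$, so $\dim\cA_S\ge1$ and, by Lemma~\ref{lem:grid}, $|S|\ge N/q$. The identities
\[
h^P(v_i)=u_i/\phi_i,\qquad i\in S,
\]
are $k|S|$ independent linear equations in $P$, because $\partial_w\tau>0$ on the graph. For fixed $S$ and
fixed rational numbers, they depend smoothly on $v$, $(\phi_i)_{i\in S}$ and $u\in\cA_S^k$. These parameters
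have dimension $q+|S|+k\dim\cA_S$. This is less than $k|S|$ by \eqref{eq:slack}, since
$k|S|/4\ge N/(2q)>q$. By Lemma~\ref{lem:null} and a countable union, for almost every relevant $P$ none of
these grids is singular.

Fix such a $P$, a point $v^\circ$, and one of these grids through $v^\circ$. The linear map from $(\phi_i)$
to the box differences of $(\phi_ih^P(v_i))$ is injective and depends continuously on the grid. It is
therefore uniformly bounded below as the $qN$ coordinates range over small intervals around their values,
intersected with $[0,1]$. For all those grids and every function $\phi$,
\[
\phi(v)^2\le C'\sum_{\text{boxes of the grid}}|\Box(\phi h^P)|^2,
\]
where $v$ is the grid point that replaces $v^\circ$. Integrate over the $qN$ coordinates. The left side
becomes a positive multiple of the integral of $\phi^2$ over a neighborhood of $v^\circ$. Each nondegenerate
box involves $2q$ distinct coordinates, so its integral is at most $2^q\|\Pi(\phi h^P)\|^2$ by
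\eqref{eq:box}. Finitely many such neighborhoods cover $[0,1]^q$, which proves \eqref{eq:coer1}.

\medskip
{\bf PART 3.} We show that for almost every relevant $P$ there is $c_1>0$ such that, for all $\phi$ and $H$,
\begin{equation}\label{eq:coer2}
\|\Pi(\phi h^P)+H\psi\|\ge c_1(\|\phi\|+|H|).
\end{equation}

For known $F$ this is PART 2, so let $F$ be unknown. By \eqref{eq:coer1}, the range of the bounded operator
$(\phi,H)\mapsto\Pi(\phi h^P)+H\psi$ is a closed subspace plus a finite-dimensional one, and hence is
closed. By the open mapping theorem it suffices to prove injectivity.

Call a grid \emph{bad} for $P$ if, for some $H$ and some array $(\phi_i)$ with no zero entry,
\[
\big(\phi_ih^P(v_i)+HQ_*\Delta_{\gamma^*}(v_i)\big)_i\in\cA^k .
\]
For a fixed grid this imposes $kM$ independent equations on $P$, with $M+k\dim\cA+kr<kM$ parameters. So each
grid is bad only for a null set of $P$. The set of bad pairs of a grid and a polynomial is a projection of a
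locally closed set, so it is $\sigma$-compact and measurable. By Fubini's theorem, for almost every $P$ the
bad grids form a null set.

Fix such a $P$ and suppose $\Pi(\phi h^P)+H\psi=0$. By \eqref{eq:box}, the function
$\phi h^P+HQ_*\Delta_{\gamma^*}$ restricts to an element of $\cA^k$ on almost every grid. Let $\lambda$ be
the measure of $\{\phi\ne0\}$. Applying Jensen's inequality once in each coordinate shows that the grids
contained in $\{\phi\neq0\}$ have measure at least $\lambda^M$. Almost all of them are bad, so $\lambda=0$.
Then $H\psi=0$. The components of $\psi$ are linearly independent by Condition~\ref{c:ref}(ii), so $H=0$.

\medskip
{\bf PART 4.} Fix $P$ as in PARTS 1--3, and let $\epsilon\in(0,1)$.

The continuous function $(\gamma,R)\mapsto\|R\Pi\Delta^P_\gamma\|$ on the compact set
$\Gamma\times\mathcal R$ vanishes only when $\gamma=\gamma^*$ and $R$ has the same row space as $R_*$. This
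follows from PART 1 and Condition~\ref{c:ref}(ii). Hence there is $\epsilon_0>0$ with the following
property. Whenever $\|R\Pi\Delta^P_\gamma\|\le2\epsilon_0$, we have $\sup|\gamma-\gamma^*|\le\epsilon$, and
$R$ has the same row space as $R_H=R_*+HQ_*$ for some $H$ of operator norm at most $\epsilon$. In that case
$R_H=R_HR^\top R$, so $|R_Hy|\le2|Ry|$ for all $y$.

Put $\eta=\min(\epsilon,\epsilon_0)$, and take $D$, $\gamma_1$ and $\gamma_2$ as in the theorem. If either
$\ell(\gamma_i;D)>\epsilon_0^2$, then \eqref{eq:stab} holds with $C=\epsilon_0^{-2}$, because
$\|\gamma_1-\gamma_2\|\le1$. Otherwise the preceding paragraph applies to both $\gamma_i$ and their
minimizing matrices. It gives $H_1,H_2$ such that $e_i=R_{H_i}\Pi D_{\gamma_i}$ satisfies
$\|e_i\|^2\le4\ell(\gamma_i;D)$. With $\phi=\gamma_1-\gamma_2$,
\[
e_1-e_2=\Pi(\phi\tilde h)+(H_1-H_2)\tilde\psi,
\]
where
\[
\tilde h(v)=R_{H_1}\int_0^1\partial_wD\big(v,\gamma_2(v)+t\phi(v)\big)\,dt,\qquad
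\tilde\psi=Q_*\Pi D_{\gamma_2}.
\]
Both $\sup|\tilde h-h^P|$ and $\|\tilde\psi-\psi\|$ are $O(\epsilon)$, with constants that depend only on
$\Delta^P$. Choose $\epsilon$ so that both are at most $c_1/2$. Then \eqref{eq:coer2} gives
$\|e_1-e_2\|\ge c_1\|\phi\|/2$. Thus \eqref{eq:stab} holds with $C=\max(\epsilon_0^{-2},32c_1^{-2})$. \qed

\section{Proof of Theorem~\ref{thm:rate}}

{\bf Part (i).} Choose $R\in\mathcal R$ with $RF=0$. By Condition~\ref{c:thr}(ii), $R\Pi b_{\gamma^*}=0$.
Therefore
\[
\ell(\hat\gamma;\hat\Delta)\le\ell(\gamma^*;\hat\Delta)
\le\|(\hat\Delta-\Delta)_{\gamma^*}+\iota_{\gamma^*}\|^2 .
\]
Integrating $|\tau|$ between the two thresholds gives
$\Reg(\hat d)\le\tfrac12L^2\|\hat\gamma-\gamma^*\|^2$. Now apply \eqref{eq:stab} with $D=\hat\Delta$.

\medskip
{\bf Part (ii).} The regression step is classical \citep{stone}; we give a version whose fit is
differentiable. Partition the cube into cells of side $\rho\asymp n^{-1/(2s+p)}$. For each $(t,z)$ and each
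cell, fit a polynomial of degree $\lceil s\rceil-1$ by least squares, in coordinates rescaled to the unit
cube. Join the fits by a smooth partition of unity that is subordinate to the doubled cells and has
gradients $O(\rho^{-1})$. Let $\hat\Delta$ be the resulting contrast.

Let $\mathcal E$ be the event that all the Gram matrices have eigenvalues between two fixed positive
multiples of $n\rho^p$. For suitable multiples, the bounds on the design and Bernstein's inequality give
$\Pr(\mathcal E^c)=O(\rho^{-p}e^{-cn\rho^p})$. Condition on a design in $\mathcal E$. Each fitted coefficient
vector differs from the rescaled Taylor coefficients of $\mu_Y$ by $O(\rho^s)$ plus a sub-Gaussian vector of
scale $O((n\rho^p)^{-1/2})=O(\rho^s)$. Hence
\[
\sup_xE\big[|\hat\Delta(x)-\Delta(x)|^2I_{\mathcal E}\big]=O(\rho^{2s}).
\]
A union bound over the cells also gives $\|\hat\Delta-\Delta\|_{C^1}=O(\rho^{s-1}\sqrt{\log n})$ with
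probability $1-O(n^{-1})$. All constants are uniform over $\mathcal M(s,L)$. Since $s>1$, the event in part
(i) has probability $1-O(n^{-1})$. The regret is bounded by $L$, and $\iota$ vanishes on the boundary, so
$E\Reg(\hat d)=O(\rho^{2s}+n^{-1})$. Here and in the definition of $\mathcal M(s,L)$,
Assumption~\ref{a:stable} is understood to hold on the whole graph of the threshold, including any part
that lies on a face of the cube.

\medskip
{\bf Part (iii).} We use Assouad's method \citep{tsybakov}. Let $\gamma^\circ$ and $b^\circ$ be the
threshold and bias of the model that defines $\Delta^\circ$. We can write
$\Delta^\circ=b^\circ+\{w-\gamma^\circ(v)\}\kappa(x)$ with $\kappa$ smooth. Take $\rho$ as above. Let
$\varphi_j\ge0$ be copies of a fixed nonzero smooth bump, rescaled to lie inside the $\rho^{-q}$ cells of
$[0,1]^q$. Let $\omega$ be smooth, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. For signs
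$\sigma_j\in\{-1,1\}$, put
\[
\tau^\sigma(v,w)=w-\gamma^\circ(v)
-\rho^s\,\omega\Big(\frac{w-\gamma^\circ(v)}{\rho}\Big)\sum_j\sigma_j\varphi_j(v),
\qquad \Delta^\sigma=b^\circ+\tau^\sigma\kappa .
\]
Let $X$, $T$ and $Z$ be independent and uniform. Let $A=Z$ and $Y=Z\Delta^\sigma_T(X)+\varepsilon$, with
$\varepsilon$ an independent standard normal variable. The construction of Section~\ref{app:sharp} turns
this law into a model with bias $b^\circ$, treatment contribution $\tau^\sigma\kappa$ and CATE $\tau^\sigma$.

For large $n$ we have $\partial_w\tau^\sigma=1+O(\rho^{s-1})$, and the threshold is
$\gamma^\circ+\rho^s\sum_j\sigma_j\varphi_j$. It lies in $\Gamma$ by Condition~\ref{c:ref}(i). The
$s$-H\"older norms of $\Delta^\sigma$ are uniformly bounded, and
$\|\Delta^\sigma-\Delta^\circ\|_{C^1}=O(\rho^{s-1})$. Thus these models belong to $\mathcal M(s,L)$ when $L$
and $n$ are large. They all have the same bias and the same treatments.

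Flipping one sign changes the law of the sample by a Kullback--Leibler divergence of order at most
$n\rho^{2s+p}$, which is bounded by a constant $K_0$. The two error probabilities of any test between these
laws then sum to at least $e^{-K_0}/2$ \citep[Lemma~2.6]{tsybakov}. On the disjoint sets
\[
U_j=\{(v,w):|w-\gamma^\circ(v)|<\rho^s\varphi_j(v)/2\},
\]
the function $\tau^\sigma$ has sign $-\sigma_j$ and absolute value at least $\rho^s\varphi_j(v)/2$. For
$x\in U_j$ the decision $\tilde d(x)$ is thus a test of $\sigma_j$. Under uniformly random signs it is wrong
with probability at least $e^{-K_0}/4$. The average regret is therefore at least
\[
\frac{e^{-K_0}}{8}\,\rho^{2s}\sum_j\int\varphi_j^2\,dv\ \asymp\ n^{-2s/(2s+p)},
\]
which completes the proof. \qed

\end{document}
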